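# Sparse Principal Component Analysis with Sample-Wise Adversarial Perturbations of Any Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse Principal Component Analysis (sparse PCA) in the spiked Wishart model when an adversary moves every sample by at most $\rho$ in $\ell_2$-norm. Existing guarantees for such perturbations contain an error term that does not decrease with the sample size, and they are vacuous once $\rho$ exceeds the signal. We show that the $k$-sparse spike can be estimated consistently for every $\rho$, and we determine the optimal error with and without computational constraints, including the leading constants. For spike strength $\lambda$, $\sigma=\sqrt{1+\lambda}$, dimension at least $k^2$, and $n$ samples, with all sizes polynomially related, the minimax error is asymptotic to $\rho/((\sigma-1)\sqrt{\log(n/k)})$. A polynomial-time projected power method attains the error $2\sqrt{\sigma\rho}/(\lambda(2\log(n/k))^{1/4})$ once $n$ is polynomially larger than $k^{m_*}$. Here $m_*$ is the first Gaussian moment that the adversary cannot imitate, and it grows like $\rho^2$. We prove that statistical query algorithms can improve neither this exponent (outside a discrete set of $\lambda$), nor this slower rate, nor its constant. Both estimators are built from the max-min objective of He, Wang and Yang, used with a budget much larger than the true one.

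## 1 Introduction

This paper studies how accurately a sparse principal component can be estimated after an adversary has moved every sample. The clean samples $\boldsymbol x_1,\dots,\boldsymbol x_n$, the rows of $\boldsymbol X$, are drawn from $\mathcal N(\boldsymbol 0,\boldsymbol I_d+\lambda\boldsymbol v_*\boldsymbol v_*^\top)$ with a $k$-sparse unit vector $\boldsymbol v_*$. We observe
$$\boldsymbol Y=\boldsymbol X+\boldsymbol E,\qquad \|\boldsymbol E\|_{2\to\infty}:=\max_i\|\boldsymbol E_{i,:}\|_2\le\rho .$$
Adding $\rho\,\mathrm{sgn}(\langle\boldsymbol x_i,\boldsymbol v_*\rangle)\boldsymbol u$ to each sample, for a unit vector $\boldsymbol u\perp\boldsymbol v_*$, rotates the top eigenvector of the covariance by a fixed angle. Thus PCA is inconsistent.

He et al. (2024) proposed sparse PCA with Non-Oblivious Adversarial Perturbations (sparse PCA-NOAP). Its sample-wise version with budget $t$ maximizes, over sparse unit vectors $\boldsymbol v$,
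$$\min_{\|\boldsymbol E'\|_{2\to\infty}\le t}\frac1n\|(\boldsymbol Y+\boldsymbol E')\boldsymbol v\|_2^2=\frac1n\sum_{i=1}^n\ell_t(\langle\boldsymbol y_i,\boldsymbol v\rangle),\qquad \ell_t(a):=(|a|-t)_+^2. \tag{1}$$
They showed that, for clean Gaussian data, the population maximizer is the same for every $t$. For large $t$, the objective sees only extreme samples, and a displacement of size $\rho$ is small relative to those. This suggests two questions. **(Q1)** *Statistically, can $\boldsymbol v_*$ be recovered under a budget of any size, and with what optimal error?* **(Q2)** *Computationally, how many samples does an efficient algorithm need, and what error can it reach?*

**Contributions and paper organization:** We answer both questions for fixed $\lambda,\rho$ and $n\approx k^\alpha$. Put $\sigma:=\sqrt{1+\lambda}$ and
$$\theta_{\rm stat}:=\frac{\rho}{(\sigma-1)\sqrt{\log(n/k)}},\qquad \theta_{\rm comp}:=\frac{2\sqrt{\sigma\rho}}{\lambda\,(2\log(n/k))^{1/4}}. \tag{2}$$
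Up to a factor $1+o(1)$, the optimal errors are as follows, where $m_*=m_*(\lambda,\rho)$ is an even integer defined in Section 2.2.

| Sample size $n\approx k^\alpha$ | All estimators | Efficient estimators |
|---|---|---|
| $1<\alpha<m_*$ | $\theta_{\rm stat}$ | no correlation with $\boldsymbol v_*$ |
| $\alpha>m_*$ | $\theta_{\rm stat}$ | $\theta_{\rm comp}$ |

**1.** Section 2 turns (1) into a convex function that estimates the standard deviation in all sparse directions, and analyzes a power method on it. **2.** Section 3.1 establishes the minimax error. **3.** Section 3.2 establishes the last column. Its upper bound is a polynomial-time algorithm. Its lower bounds hold in the statistical query (SQ) model, and the first row excludes a discrete set of $\lambda$. Section 4 concludes, and the appendices contain the proofs.

**Notation:** We write $\mathcal V_k$ for the $k$-sparse unit vectors of $\mathbb R^d$, and $\mathtt{Proj}_{\mathcal V_k}$ for keeping the $k$ largest entries in absolute value and normalizing. The error of an estimate is $\mathtt{err}(\hat{\boldsymbol v}):=\sin\angle(\hat{\boldsymbol v},\boldsymbol v_*)=\min_c\|\boldsymbol v_*-c\hat{\boldsymbol v}\|_2$. Let $\boldsymbol\Sigma_{\boldsymbol v}:=\boldsymbol I+\lambda\boldsymbol v\boldsymbol v^\top$ and $\gamma:=\sigma-1$, so that $\boldsymbol\Sigma_{\boldsymbol v}^{1/2}=\boldsymbol I+\gamma\boldsymbol v\boldsymbol v^\top$. Let $\|\boldsymbol w\|_{\boldsymbol\Sigma}:=\|\boldsymbol\Sigma^{1/2}\boldsymbol w\|_2$. The map $\mathtt{clip}_t$ projects onto $[-t,t]$, and $\mathtt{soft}_t(a):=a-\mathtt{clip}_t(a)$. Both act entrywise. For tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The variable $Z$ is standard normal, $\phi_s$ is the density of $sZ$, and $\mathrm{He}_j$ is the $j$-th monic Hermite polynomial. We write $W_\infty(P,Q)\le s$ if $P$ and $Q$ can be coupled within distance $s$ almost surely. Constants $c,C$ may depend on every parameter that is held fixed.

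### 1.1 Literature Review

**Adversarial perturbations in PCA.** Awasthi et al. (2020) estimate principal subspaces under a norm-bounded perturbation of each sample. d'Orsi et al. (2020) and Novikov (2023) treat sparse PCA under entry-wise or column-wise perturbations. Their guarantees need a budget below the signal. The corresponding impossibility arguments for per-sample bounds hold up to logarithmic factors, so they do not rule out consistency. Wasserstein contamination bounds the average displacement instead (Zhu et al., 2022; Liu and Loh, 2023; Pittas and Pensia, 2024), and there a non-vanishing error is unavoidable. He et al. (2024) and Vävinggren et al. (2026) use an adversary to define the objective. *In contrast, we allow any budget, obtain vanishing error, and identify the constants. We are not aware of an earlier consistency result for this model.*

**Estimation from extreme samples.** The closest phenomenon we know concerns missing data. Ma et al. (2024) estimate a Gaussian mean at a logarithmic rate when observations may be missing not at random. Verchand et al. (2026) study the statistical and computational limits of that model in high dimension. *Our adversary moves samples rather than hiding them, and we obtain sharp constants on both sides of the computational gap.*

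**Tools.** The iteration in Section 2.2 is a truncated power method (Journée et al., 2010; Yuan and Zhang, 2013). Its initialization extends covariance thresholding (Deshpande and Montanari, 2016) to Hermite tensors. The SQ model is used in the form of Feldman et al. (2017). Hidden-direction instances, and the matching of moments by adding a polynomial to a density, are due to Diakonikolas et al. (2017). The high-moment argument in Lemma 2 follows Brennan et al. (2021). *The new ingredients of the lower bounds are the two adversaries constructed in Appendices B.2 and B.3.*

## 2 Sparse PCA-NOAP with an Inflated Budget

**Assumption 1.** The rows of $\boldsymbol X$ are i.i.d. $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=\boldsymbol\Sigma_{\boldsymbol v_*}$ and $\boldsymbol v_*\in\mathcal V_k$. A possibly randomized adversary, who knows $\boldsymbol X$, $\boldsymbol v_*$ and the estimator, chooses $\boldsymbol E$ with $\|\boldsymbol E\|_{2\to\infty}\le\rho$.

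**Assumption 2.** The numbers $\lambda,\rho>0$ and $\alpha>1$ are fixed, $k\to\infty$, $n=\lceil k^\alpha\rceil$, and $k^2\le d\le k^{O(1)}$.

Both assumptions are in force throughout.

### 2.1 A robust estimate of scale

Let $\bar k:=\lceil k\log k\rceil$ and $N:=\lceil k\log^3d\rceil$. For $\boldsymbol a\in\mathbb R^n$, define the norm
$$F(\boldsymbol a):=\min_{t\ge0}\Big\{t+\Big(\frac1N\sum_i\ell_t(\boldsymbol a_i)\Big)^{1/2}\Big\}=\max\big\{\langle\boldsymbol q,\boldsymbol a\rangle:\|\boldsymbol q\|_1\le1,\ \|\boldsymbol q\|_2\le N^{-1/2}\big\}. \tag{3}$$
The two expressions agree because the support function of the intersection is the infimal convolution of $\|\cdot\|_\infty$ and $N^{-1/2}\|\cdot\|_2$. Set
$$R:=\mathbb E_{\boldsymbol z\sim\mathcal N(\boldsymbol 0,\boldsymbol I_n)}F(\boldsymbol z),\qquad h(\boldsymbol w):=\frac{F(\boldsymbol Y\boldsymbol w)}{R},\qquad \varepsilon:=\frac{\rho+(\log d)^{-1/4}}{R}.$$
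The function $h$ is convex. It evaluates (1) at a data-driven budget $t$.

**Proposition 1.** *We have $R=(1+o(1))\sqrt{2\log(n/k)}$. With probability $1-o(1)$, for all admissible $\boldsymbol E$ and all $3\bar k$-sparse $\boldsymbol w$,*
$$\big|h(\boldsymbol w)-\|\boldsymbol w\|_{\boldsymbol\Sigma}\big|\le\varepsilon\|\boldsymbol w\|_2. \tag{4}$$

The proof is in Appendix A.1.

### 2.2 Projected power method

**Algorithm 1.** Input: $\boldsymbol Y$ and $k$.

1. For $j=1,\dots,\lceil\log n/\log k\rceil$, form $\boldsymbol T_j:=\frac1n\sum_i\boldsymbol H_j(\boldsymbol y_i)$, where $\boldsymbol H_j$ is the order-$j$ Hermite tensor. Flatten $\mathtt{soft}_{\tau_j}(\boldsymbol T_j)$ to a $d\times d^{j-1}$ matrix $\boldsymbol F_j$, where $\tau_j:=(\log d)^{j+1}/\sqrt n$.
2. For each $j$, restrict $\boldsymbol F_j\boldsymbol F_j^\top$ to the indices of its $\bar k$ largest diagonal entries, and compute an orthonormal eigenbasis. Among all these vectors, let $\boldsymbol v$ maximize $h$.
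3. Repeat $\lceil\log n\rceil$ times: take a maximizer $\boldsymbol q$ in (3) for $\boldsymbol a=\boldsymbol Y\boldsymbol v$, and set $\boldsymbol v\leftarrow\mathtt{Proj}_{\mathcal V_{\bar k}}(\boldsymbol Y^\top\boldsymbol q)$. Output $\boldsymbol v$.

The algorithm runs in polynomial time and uses neither $\lambda$ nor $\rho$. Whenever (1) is positive at the optimal $t$ in (3), the vector $\boldsymbol Y^\top\boldsymbol q$ is a positive multiple of its gradient.

**Proposition 2.** *Suppose that (4) holds and Step 3 starts from $\boldsymbol v\in\mathcal V_{\bar k}$ with $|\langle\boldsymbol v,\boldsymbol v_*\rangle|\ge c>0$. Then the output has error at most $(1+o(1))\,2\sqrt{\sigma\varepsilon}/\lambda$.*

The proof is in Appendix A.2. The cost of finding a starting point is governed by a one-dimensional problem. Call a random variable $\xi$ *reachable* if it can be coupled with $Z$ so that $|\xi-\sigma Z|\le\rho$. Define
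$$m_*(\lambda,\rho):=\min\{m:\text{ no reachable }\xi\text{ satisfies }\mathbb E\xi^j=\mathbb EZ^j\text{ for all }j\le m\}.$$

**Proposition 3.** *The integer $m_*$ is even and non-increasing in $\lambda$. It satisfies $c_\lambda\rho^2\le m_*\le2+e\rho^2/\gamma^2$, where $c_\lambda>0$ depends only on $\lambda$. Moreover, $m_*=2$ if and only if $\mathbb E\,\ell_\rho(\sigma Z)>1$.*

**Proposition 4.** *If $\alpha>m_*$, then with probability $1-o(1)$, for all admissible $\boldsymbol E$, Step 2 returns $\boldsymbol v$ with $|\langle\boldsymbol v,\boldsymbol v_*\rangle|\ge c>0$.*

These are proved in Appendices A.3 and A.4.

## 3 Statistical Results

### 3.1 The minimax error

**Theorem 1.** *Fix $\delta\in(0,1)$.*

*(i) There is an estimator, depending on $k,\lambda,\rho$, that with probability $1-o(1)$ has error at most $(1+\delta)\theta_{\rm stat}$ for all admissible $\boldsymbol E$.*

*(ii) For every estimator there are $\boldsymbol v_*\in\mathcal V_k$ and an adversary for which the error is at least $(1-\delta)\theta_{\rm stat}$ with probability $1-o(1)$.*

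The proof is in Appendices B.1 and B.2. The estimator is the center of the set of spikes consistent with (4). A two-point lower bound would lose a factor $\sqrt2$. Our adversary instead finds many decoy directions in the noise and makes them all look equally plausible.

**Remark 1.** It matters that every sample obeys the budget. Replacing $\boldsymbol X$ by $\boldsymbol X\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_{\boldsymbol v'}^{1/2}$ changes the spike to $\boldsymbol v'$. For $\boldsymbol v'$ at a small fixed angle from $\boldsymbol v_*$, this costs little on average. It is affordable under a fixed 2-Wasserstein budget, or under the feature-wise budget $\|\boldsymbol E\|_{1\to2}\le\rho\sqrt n$. Neither model admits a consistent estimator.

### 3.2 The error of efficient estimators

Propositions 1, 2 and 4 together give the following result.

**Theorem 2.** *If $\alpha>m_*$, then with probability $1-o(1)$, for all admissible $\boldsymbol E$, Algorithm 1 has error at most $(1+o(1))\theta_{\rm comp}$.*

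Our lower bounds use adversaries that treat the samples independently, so the observations are i.i.d. An *SQ algorithm* adaptively chooses functions $\psi:\mathbb R^d\to[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $p=\mathbb E\psi(\boldsymbol y)$ up to an error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

Call $\lambda$ *regular* if $m_*(\lambda',\rho)=m_*(\lambda,\rho)$ for some $\lambda'>\lambda$. By Proposition 3, the other values form a discrete subset of $(0,\infty)$.

**Theorem 3.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for every SQ algorithm making at most $\exp(k^c)$ queries to $\mathrm{VSTAT}(n)$, each statement below holds with probability $1-o(1)$ for some $\boldsymbol v_*\in\mathcal V_k$, some adversary and some valid oracle.*

*(i) If $\alpha<m_*$ and $\lambda$ is regular, the output $\hat{\boldsymbol v}$, a unit vector, satisfies $|\langle\hat{\boldsymbol v},\boldsymbol v_*\rangle|\le k^{-1/2}$.*

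*(ii) For every $\alpha>1$, the error is at least $(1-\delta)\theta_{\rm comp}$. This holds even if the algorithm is given a vector with error at most $\theta_{\rm comp}$.*

The proof is in Appendix B.3, which also bounds the low-degree likelihood ratio of the underlying testing problems.

The two rates have a simple interpretation. By (4), the *values* of the convex function $h$ are accurate to order $\varepsilon$, and exhaustive search can use all of them. Its *gradients* are accurate only to order $\sqrt\varepsilon$. Theorem 3(ii) shows that SQ algorithms can extract no more than the gradients give.

**Remark 2.** By Proposition 3, the usual sample-size exponent $2$ of sparse PCA (Berthet and Rigollet, 2013) equals $m_*$ exactly when the population NOAP value of the clean data at budget $\rho$ exceeds the noise variance. For larger budgets, $m_*$ is at least $4$ and grows like $\rho^2$.

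## 4 Summary and Future Directions

A sample-wise adversary with a fixed budget cannot hide a Gaussian spike. It slows the minimax rate to $(\log n)^{-1/2}$. For efficient estimators it also raises the sample-size exponent to $m_*$ and slows the rate to $(\log n)^{-1/4}$. A projected power method for sparse PCA-NOAP meets the SQ limits on both.

Three questions remain. First, our computational lower bounds concern restricted models, and a reduction from a standard hard problem would strengthen them. Second, consistency uses the Gaussian shape of the tails, and it would be useful to know which other distributions permit it. Third, we do not determine the constants when $k>\sqrt d$, or the behavior at $\alpha=m_*$.

## References

- P. Awasthi, X. Chen, A. Vijayaraghavan. Estimating principal components under adversarial perturbations. *COLT*, 2020.
- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
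- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.
- Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *JMLR* 17, 2016.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- T. d'Orsi, P. Kothari, G. Novikov, D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. *FOCS*, 2020.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64, 2017.
- Y. He, G. Wang, Y. Yang. Sparse principal component analysis with non-oblivious adversarial perturbations. arXiv:2411.05332, 2024.
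- M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR* 11, 2010.
- Z. Liu, P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. *Inf. Inference* 12, 2023.
- T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
- G. Novikov. Sparse PCA beyond covariance thresholding. *COLT*, 2023.
- T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230, 2024.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
- D. Vävinggren, F. Bach, A. Teixeira, D. Zachariah, A. Ribeiro. A robust optimization approach to sparse principal component analysis. arXiv:2606.03553, 2026.
- K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
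- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. *JMLR* 14, 2013.

## A Proofs in Section 2

### A.1 Proof of Proposition 1

Put $t=\sqrt{2\log(n/N)}$. Since $\mathbb E\ell_t(Z)=2\int_0^\infty s^2\phi_1(t+s)\,ds\le e^{-t^2/2}$, the first expression in (3) gives $R\le t+1$. By the second, $F(\boldsymbol z)$ is at least the $N$-th largest $|\boldsymbol z_i|$. For fixed $\delta\in(0,1)$, the number of $i$ with $|\boldsymbol z_i|\ge(1-\delta)t$ is binomial with mean much larger than $N$. Hence $R=(1+o(1))t$, and $\log(n/N)\sim\log(n/k)$.

We use the general matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5). If $\boldsymbol G$ is a standard Gaussian matrix, $\boldsymbol g$ is a standard Gaussian vector, and $F$ is a norm with $F\le b\|\cdot\|_2$, then
$$\mathbb E\sup_{\boldsymbol a\in\mathcal T}|F(\boldsymbol G\boldsymbol a)-\mathbb EF(\boldsymbol G\boldsymbol a)|\le Cb\;\mathbb E\sup_{\boldsymbol a\in\mathcal T}|\langle\boldsymbol g,\boldsymbol a\rangle| .$$
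Write $\boldsymbol X=\boldsymbol G\boldsymbol\Sigma^{1/2}$, take $b=N^{-1/2}$, and let $\mathcal T$ consist of the vectors $\boldsymbol\Sigma^{1/2}\boldsymbol w/\|\boldsymbol w\|_{\boldsymbol\Sigma}$ with $\boldsymbol w$ being $3\bar k$-sparse. This set is a union of at most $d^{3\bar k}$ unit spheres in subspaces of dimension $3\bar k$. The right side is therefore $O(\sqrt{\bar k\log d/N})=O((\log d)^{-1/2})$.

By Markov's inequality, with probability $1-o(1)$, all such $\boldsymbol w$ satisfy
$$\big|F(\boldsymbol X\boldsymbol w)-R\|\boldsymbol w\|_{\boldsymbol\Sigma}\big|\le(\log d)^{-1/4}\|\boldsymbol w\|_2 .$$
Finally, $|F(\boldsymbol Y\boldsymbol w)-F(\boldsymbol X\boldsymbol w)|\le\|\boldsymbol E\boldsymbol w\|_\infty\le\rho\|\boldsymbol w\|_2$. ∎

### A.2 Proof of Proposition 2

Consider one iteration from $\boldsymbol v$, with $\langle\boldsymbol v,\boldsymbol v_*\rangle=\cos\theta\ge c$, where we may assume $c\le1/2$. Put $\boldsymbol g=\boldsymbol Y^\top\boldsymbol q/R$. Then $\langle\boldsymbol g,\boldsymbol v\rangle=h(\boldsymbol v)$, and $\langle\boldsymbol g,\boldsymbol w\rangle\le h(\boldsymbol w)$ for all $\boldsymbol w$. Let $S=\mathtt{supp}(\boldsymbol v_*)$, let $I$ index the $\bar k$ largest entries of $\boldsymbol g$ in absolute value, and let $J=S\cup I\cup\mathtt{supp}(\boldsymbol v)$.

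**Step 1 (accuracy of the gradient).** The matrix $\boldsymbol\Sigma^{1/2}$ preserves $\mathbb R^J$. By (4), $\langle\boldsymbol g_J,\boldsymbol w\rangle\le\|\boldsymbol w\|_{\boldsymbol\Sigma}+\varepsilon\|\boldsymbol w\|_2$ on $\mathbb R^J$. The right side is the support function of the sum of an ellipsoid and a ball, so
$$\boldsymbol g_J=\boldsymbol\Sigma^{1/2}\boldsymbol z+\boldsymbol e,\qquad\|\boldsymbol z\|_2\le1,\quad\|\boldsymbol e\|_2\le\varepsilon .$$
Let $s=\|\boldsymbol v\|_{\boldsymbol\Sigma}\in[1,\sigma]$ and $\boldsymbol z_0=\boldsymbol\Sigma^{1/2}\boldsymbol v/s$. From $\langle\boldsymbol g,\boldsymbol v\rangle\ge s-\varepsilon$ we get $\langle\boldsymbol z,\boldsymbol z_0\rangle\ge1-2\varepsilon/s$. Thus $\|\boldsymbol z-\boldsymbol z_0\|_2\le2\sqrt{\varepsilon/s}$.

Write $\boldsymbol g_J=a\boldsymbol v_*+\boldsymbol r$ with $\boldsymbol r\perp\boldsymbol v_*$. Since $\boldsymbol\Sigma^{1/2}$ is the identity on $\boldsymbol v_*^\perp$,
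$$s\|\boldsymbol r\|_2\le\sin\theta+2\sqrt{\sigma\varepsilon}+\sigma\varepsilon,\qquad sa\ge\sigma^2\cos\theta-O(\sqrt\varepsilon).$$
Using $1/\cos\theta\le1+\tan\theta$, we obtain
$$\|\boldsymbol r\|_2/a\le(1+o(1))\,\sigma^{-2}\big(\tan\theta+2\sqrt{\sigma\varepsilon}\big).$$

**Step 2 (truncation).** We have $\boldsymbol g_I=a\boldsymbol v_*+\boldsymbol r_{I\cup S}-\boldsymbol g_{S\setminus I}$ and $\boldsymbol r_{I\cup S}\perp\boldsymbol v_*$. The set $I\setminus S$ has at least $\bar k-k$ elements. On it $\boldsymbol g=\boldsymbol r$, and these entries dominate those on $S\setminus I$. Hence $\|\boldsymbol g_{S\setminus I}\|_2\le\sqrt{k/(\bar k-k)}\,\|\boldsymbol r\|_2=o(\|\boldsymbol r\|_2)$. The next angle $\theta'$ therefore satisfies
$$\tan\theta'\le(1+o(1))\,\sigma^{-2}\big(\tan\theta+2\sqrt{\sigma\varepsilon}\big),$$
uniformly over $\cos\theta\ge c$.

For large $k$ this recursion preserves $\cos\theta\ge c$. Its fixed point is $(1+o(1))\,2\sqrt{\sigma\varepsilon}/(\sigma^2-1)$. After $\lceil\log n\rceil$ iterations, the starting angle contributes $n^{-\Omega(1)}=o(\sqrt\varepsilon)$. ∎

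### A.3 Proof of Proposition 3

Multiplying $(\xi,Z)$ by an independent random sign preserves reachability and even moments, and makes the odd moments vanish. So $m_*$ is even. The least reachable second moment is $\mathbb E\ell_\rho(\sigma Z)$. The symmetric variables $\mathtt{soft}_t(\sigma Z)$, $t\in[0,\rho]$, attain every second moment between this value and $\sigma^2>1$. This gives the criterion for $m_*=2$.

**Monotonicity.** Let $\xi'$ be reachable for $\lambda'>\lambda$, and let $Z'$ be an independent standard normal. Then
$$\xi=\sqrt{\lambda/\lambda'}\;\xi'+\sqrt{1-\lambda/\lambda'}\;Z' \tag{5}$$
is reachable for $\lambda$. It matches at least as many Gaussian moments as $\xi'$ does.

**Upper bound.** For even $m$, we have $\|Z\|_{L_m}\ge\sqrt{m/e}$. If also $m>e\rho^2/\gamma^2$, every reachable $\xi$ has $\|\xi\|_{L_m}\ge\sigma\|Z\|_{L_m}-\rho>\|Z\|_{L_m}$.

**Lower bound.** Let $m=m_*$. The reachable moment vectors form a convex set that misses the Gaussian one. By separation, there is a polynomial $P$ of degree at most $m$ with $\mathbb EP(Z)=0$, $\mathbb EP(Z)^2=1$, and $\mathbb EP(\xi)\ge0$ for all reachable $\xi$.

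Hypercontractivity and Hölder's inequality give $\mathbb E|P(Z)|\ge3^{-m}$, so $\mathbb EP(Z)_-\ge3^{-m}/2$. The orthogonal expansion $\mathrm{He}_j(Z+\sqrt\lambda Z')=\sum_l\binom jl\mathrm{He}_{j-l}(Z)(\sqrt\lambda Z')^l$ gives $\mathbb E\,\mathrm{He}_j(\sigma Z)^2\le j!\,(1+2\lambda)^j$. Hence $\mathbb EP(\sigma Z)^2\le m(1+2\lambda)^m$.

Put $t=\rho/(\sigma+1)$. Let $\xi$ equal a minimizer of $P$ on $[-t,t]$ when $|Z|\le t$, and $\sigma Z$ otherwise. This variable is reachable. By Cauchy–Schwarz and $\mathbb P(|Z|>t)\le e^{-t^2/2}$, the inequality $\mathbb EP(\xi)\ge0$ forces
$$3^{-m}/2\le e^{-t^2/4}\big(1+\sqrt m\,(1+2\lambda)^{m/2}\big).$$
Thus $m\ge c_\lambda\rho^2$. ∎

### A.4 Proof of Proposition 4

Let $m=m_*$. The symmetric Hermite tensors are defined by $e^{\langle\boldsymbol y,\boldsymbol w\rangle-\|\boldsymbol w\|_2^2/2}=\sum_j\langle\boldsymbol H_j(\boldsymbol y),\boldsymbol w^{\otimes j}\rangle/j!$. In particular, $\langle\boldsymbol H_j(\boldsymbol y),\boldsymbol v_*^{\otimes j}\rangle=\mathrm{He}_j(\langle\boldsymbol y,\boldsymbol v_*\rangle)$.

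**Step 1 (some moment survives).** There are $\eta>0$ and a weak neighborhood $\mathcal U$ of the law of $\sigma Z$ with the following property. If $\xi_0$ has law in $\mathcal U$, $\mathbb E\xi_0^{2m}\le2\mathbb E(\sigma Z)^{2m}$ and $|\xi-\xi_0|\le\rho$, then $\max_{1\le j\le m}|\mathbb E\,\mathrm{He}_j(\xi)|\ge\eta$. Otherwise, a weak limit of counterexample pairs would, by uniform integrability, give a reachable variable matching $m$ moments.

Apply this to the empirical law of $(\langle\boldsymbol x_i,\boldsymbol v_*\rangle,\langle\boldsymbol y_i,\boldsymbol v_*\rangle)$. With probability $1-o(1)$, for every $\boldsymbol E$ there is $j\le m$ with $|\langle\boldsymbol T_j,\boldsymbol v_*^{\otimes j}\rangle|\ge\eta$.

**Step 2 (the adversary creates little Frobenius mass).** We claim that with probability $1-o(1)$, for all $j\le m$, all $\boldsymbol E$ and all order-$j$ tensors $\boldsymbol A$,
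$$|\langle\boldsymbol A,\boldsymbol T_j\rangle|\le C\|\boldsymbol A\|_F+\tau_j\|\boldsymbol A\|_1. \tag{6}$$
We may take $\boldsymbol A$ symmetric. Write $\boldsymbol x_i=\boldsymbol z_i+\sqrt\lambda Z_i\boldsymbol v_*$ with independent standard Gaussians $\boldsymbol z_i$ and $Z_i$. Then $\boldsymbol y_i=\boldsymbol z_i+\boldsymbol f_i$, where $\|\boldsymbol f_i\|_2\le r_i:=\rho+\sqrt\lambda|Z_i|$. The generating function gives
$$|\langle\boldsymbol A,\boldsymbol H_j(\boldsymbol y_i)\rangle|=\Big|\sum_l\binom jl\langle\boldsymbol A,\boldsymbol H_{j-l}(\boldsymbol z_i)\otimes\boldsymbol f_i^{\otimes l}\rangle\Big|\le\sum_l\binom jl r_i^l\,\|\boldsymbol A[\boldsymbol H_{j-l}(\boldsymbol z_i)]\|_F,$$
where brackets denote contraction. The right side does not involve $\boldsymbol E$.

Fix $l$, take independent standard Gaussian order-$l$ tensors $\boldsymbol G_i$, and put $\boldsymbol\Xi_i=r_i^l\boldsymbol H_{j-l}(\boldsymbol z_i)\otimes\boldsymbol G_i$. Then
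$$r_i^l\|\boldsymbol A[\boldsymbol H_{j-l}(\boldsymbol z_i)]\|_F=\sqrt{\pi/2}\;\mathbb E_{\boldsymbol G_i}|\langle\boldsymbol A,\boldsymbol\Xi_i\rangle|,\qquad \mathbb E\langle\boldsymbol A,\boldsymbol\Xi_i\rangle^2=(j-l)!\,\mathbb E[r_i^{2l}]\,\|\boldsymbol A\|_F^2 .$$
Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|\boldsymbol A\|_1\le1}\Big(\frac1n\sum_i|\langle\boldsymbol A,\boldsymbol\Xi_i\rangle|-\mathbb E|\langle\boldsymbol A,\boldsymbol\Xi_1\rangle|\Big)\le2\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i\boldsymbol\Xi_i\Big\|_\infty$$
for random signs $\epsilon_i$. Each entry of $\boldsymbol\Xi_i$ has $L_p$-norm at most $(Cp)^{(j+1)/2}$. Khintchine's inequality with $p=\log d$ bounds the right side by $C(\log d)^{j/2+1}/\sqrt n=o(\tau_j)$. Jensen's inequality over the $\boldsymbol G_i$, Markov's inequality and homogeneity now give (6).

**Step 3 (rounding).** For $\boldsymbol A=\mathtt{soft}_{\tau_j}(\boldsymbol T_j)$ we have $\langle\boldsymbol A,\boldsymbol T_j\rangle=\|\boldsymbol A\|_F^2+\tau_j\|\boldsymbol A\|_1$. So (6) gives $\|\boldsymbol F_j\|_F\le C$.

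Take $j$ from Step 1. Since $\alpha>m$, we have $\tau_j\|\boldsymbol v_*^{\otimes j}\|_1\le\tau_jk^{j/2}=o(1)$. Therefore $\|\boldsymbol F_j^\top\boldsymbol v_*\|_2\ge\eta-o(1)$.

Let $J$ be the $\bar k$ selected indices. Each row of $\boldsymbol F_j$ outside $J$ has squared norm at most $C^2/\bar k$, and $\boldsymbol v_*$ meets at most $k$ of these rows. So $\|\boldsymbol F_j^\top[\boldsymbol v_*]_J\|_2\ge\eta/2$ for large $k$. The restricted matrix is positive semidefinite with trace at most $C^2$. Hence some vector $\boldsymbol w$ of its eigenbasis has $\langle\boldsymbol w,\boldsymbol v_*\rangle^2\ge\eta^2/(4C^2)$.

By (4), the selected $\boldsymbol v$ satisfies $\|\boldsymbol v\|_{\boldsymbol\Sigma}\ge\|\boldsymbol w\|_{\boldsymbol\Sigma}-2\varepsilon$. The claim follows from $\|\boldsymbol v\|_{\boldsymbol\Sigma}^2=1+\lambda\langle\boldsymbol v,\boldsymbol v_*\rangle^2$. ∎

## B Proofs in Section 3

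### B.1 Proof of Theorem 1(i)

Let $\mathcal C$ be the set of $\boldsymbol v\in\mathcal V_k$ for which (4) holds with $\boldsymbol\Sigma_{\boldsymbol v}$ in place of $\boldsymbol\Sigma$. By Proposition 1, we may assume $\boldsymbol v_*\in\mathcal C$.

Take non-parallel $\boldsymbol v,\boldsymbol v'\in\mathcal C$ at angle $\theta$. On their span, $\boldsymbol A=\boldsymbol\Sigma_{\boldsymbol v}^{1/2}$ and $\boldsymbol A'=\boldsymbol\Sigma_{\boldsymbol v'}^{1/2}$ are positive definite. So this plane contains a unit vector $\boldsymbol w$ for which $\boldsymbol A\boldsymbol w$ is a positive multiple of $\boldsymbol A'\boldsymbol w$. The eigenvalues of $\boldsymbol A-\boldsymbol A'$ on the plane are $\pm\gamma\sin\theta$. Hence
$$\gamma\sin\theta=\|(\boldsymbol A-\boldsymbol A')\boldsymbol w\|_2=\big|\|\boldsymbol A\boldsymbol w\|_2-\|\boldsymbol A'\boldsymbol w\|_2\big|\le2\varepsilon .$$

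Keep the elements of $\mathcal C$ that have positive inner product with one fixed element. This set contains $\boldsymbol v_*$ or $-\boldsymbol v_*$, and it has diameter $\Delta\le(1+o(1))2\varepsilon/\gamma$. By Jung's theorem, it lies in a ball of radius $\Delta/\sqrt2$. The normalized center has error at most $(1+o(1))\sqrt2\,\varepsilon/\gamma=(1+o(1))\theta_{\rm stat}$. ∎

### B.2 Proof of Theorem 1(ii)

**A sparse prior.** Fix an integer $L$ and reserve one coordinate vector $\boldsymbol e_0$. Since $d\ge k^2$, the other coordinates contain $L$ disjoint blocks, each made of $k-1$ groups of size $\lfloor k/L\rfloor$. Draw $\boldsymbol u_a$ in block $a$ by placing $\pm(k-1)^{-1/2}$ at one position in each group, with uniform signs and positions.

For an independent copy $\boldsymbol u_a'$, let $\omega_a=\langle\boldsymbol u_a,\boldsymbol u_a'\rangle$. Then $(k-1)|\omega_a|$ is at most a binomial variable of mean at most $2L$. Consequently, for $q\ge1$ and every unit vector $\boldsymbol w$,
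$$\mathbb Ee^{t|\omega_a|}\to1\ \text{ if }0\le t=o(k),\qquad\|\omega_a\|_{L_q}\le Cq/k,\qquad\mathbb E\langle\boldsymbol w,\boldsymbol u_a\rangle^2\le C/k^2. \tag{7}$$

Set
$$r=\sqrt{2(1+\delta)\log(n/k)},\qquad\theta=\frac{(1-\delta)\sqrt2\,\rho}{\gamma r},\qquad\boldsymbol v_a=\cos\theta\,\boldsymbol e_0+\sin\theta\,\boldsymbol u_a\in\mathcal V_k .$$
We first work in $\mathbb R^{L+1}$ with basis $\boldsymbol e_0,\boldsymbol u_1,\dots,\boldsymbol u_L$. Write $\boldsymbol\Sigma_a=\boldsymbol\Sigma_{\boldsymbol v_a}$ and $\boldsymbol\Sigma_0=\boldsymbol\Sigma_{\boldsymbol e_0}$. Let $\nu$ and $\nu'$ be the standard Gaussian conditioned on the ball of radius $r$ and on its complement. Let $p$ be the probability of the complement. For a matrix $\boldsymbol B$, write $\boldsymbol B\nu$ for the image measure.

**Lemma 1.** *For large $k$, there is a law $Q$ with $W_\infty(Q,\boldsymbol\Sigma_a^{1/2}\nu)\le\rho$ for all $a\in[L]$.*

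**Proof.** For a unit vector $\boldsymbol z$, let $\boldsymbol n(\boldsymbol z)\propto\boldsymbol\Sigma_0^{-1/2}\boldsymbol z$ be the unit normal of the ellipsoid of $\boldsymbol\Sigma_0$ at the point $\boldsymbol\Sigma_0^{1/2}\boldsymbol z$. By the implicit function theorem, there is a smooth function
$$t_a(\boldsymbol z)=\langle(\boldsymbol\Sigma_a^{1/2}-\boldsymbol\Sigma_0^{1/2})\boldsymbol z,\boldsymbol n(\boldsymbol z)\rangle+O(\theta^2)$$
such that $\Psi_a(\boldsymbol z):=\boldsymbol\Sigma_a^{-1/2}(\boldsymbol\Sigma_0^{1/2}\boldsymbol z+t_a(\boldsymbol z)\boldsymbol n(\boldsymbol z))$ has norm one. The map $\Psi_a$ is a diffeomorphism of the sphere, $O(\theta)$-close to the identity in $C^1$. Moreover,
$$|t_a-t_b|\le\|\boldsymbol\Sigma_a^{1/2}-\boldsymbol\Sigma_b^{1/2}\|_{\rm op}+O(\theta^2)\le\sqrt2\gamma\theta+O(\theta^2).$$

Let $t=(\max_at_a+\min_at_a)/2$. For $\boldsymbol\zeta\sim\nu$ and $\boldsymbol z=\boldsymbol\zeta/\|\boldsymbol\zeta\|_2$, let $Q$ be the law of $\|\boldsymbol\zeta\|_2(\boldsymbol\Sigma_0^{1/2}\boldsymbol z+t(\boldsymbol z)\boldsymbol n(\boldsymbol z))$. Let $\nu_a$ be the law of $\|\boldsymbol\zeta\|_2\Psi_a(\boldsymbol z)$. This coupling gives
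$$W_\infty(Q,\boldsymbol\Sigma_a^{1/2}\nu_a)\le r\big(\gamma\theta/\sqrt2+O(\theta^2)\big)=(1-\delta)\rho+o(1).$$

It remains to show $W_\infty(\nu_a,\nu)=o(1)$. We have $d\nu_a/d\nu=1+O(\theta)$ uniformly. So every closed set $A$ satisfies
$$\nu_a(A)\le\nu(A)+C\theta\min\{\nu(A),1-\nu(A)\}.$$
A standard Gaussian conditioned on a convex set obeys the isoperimetric inequality $\nu(A^s)\ge\Phi(\Phi^{-1}(\nu(A))+s)$ (Bakry and Ledoux, 1996). Here $A^s$ is the closed $s$-neighborhood and $\Phi$ is the normal distribution function. For $s\le1$, the right side is at least $\nu(A)+cs\min\{\nu(A),1-\nu(A)\}$. Hence, for some $s=O(\theta)$, we have $\nu_a(A)\le\nu(A^s)$ for all closed $A$. By Strassen (1965), this condition is equivalent to $W_\infty(\nu_a,\nu)\le s$. ∎

**Step 1 (a common law for the extreme samples).** Let $\boldsymbol B_a$ be the lower triangular Cholesky factor of $\boldsymbol\Sigma_a$. It sends $z_0$ to $s_0z_0$ and $z_a$ to $c_0z_0+s_1z_a$, and it fixes the other coordinates. The numbers $s_0,s_1,c_0$ do not depend on $a$.

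Let $\bar{\boldsymbol B}$ send $z_0$ to $s_0z_0$ and $z_b$ to $c_0z_0+s_1z_b$ for *every* $b\ge1$. Then $\|\bar{\boldsymbol B}-\boldsymbol B_a\|_{\rm op}=O(\theta)$. Define
$$P_a=\mathcal N(\boldsymbol 0,\boldsymbol\Sigma_a),\qquad P_a'=(1-p)\boldsymbol B_a\nu+p\bar{\boldsymbol B}\nu',\qquad Q'=(1-p)Q+p\bar{\boldsymbol B}\nu' .$$
These laws have three properties.

- $W_\infty(P_a',Q')\le\rho$. This follows from Lemma 1, since $\boldsymbol B_a\nu=\boldsymbol\Sigma_a^{1/2}\nu$ by rotation invariance.
- $P_a'$ and $P_a$ have the same marginal on coordinates $0$ and $a$, since these rows of $\boldsymbol B_a$ and $\bar{\boldsymbol B}$ agree.
- The function $G=dP_a'/dP_a-1$ satisfies $\|G\|_{L_2(P_a)}^2=o(k/n)$.

For the last property, note that the density of $\mathcal N(\boldsymbol 0,\bar{\boldsymbol B}\bar{\boldsymbol B}^\top)$ relative to $P_a$, evaluated at $\bar{\boldsymbol B}\boldsymbol\zeta$, is at most $2e^{C\theta\|\boldsymbol\zeta\|_2^2}$. For standard Gaussian $\boldsymbol\zeta$, this gives
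$$\|G\|_{L_2(P_a)}^2\le p+2\,\mathbb E\big[e^{C\theta\|\boldsymbol\zeta\|_2^2};\|\boldsymbol\zeta\|_2>r\big]\le e^{-(1-o(1))r^2/2}=o(k/n).$$

**Step 2 (clean data already contain decoys).** Extend these laws to $\mathbb R^d$ by independent standard Gaussians on the orthogonal complement. Then $P_a=\mathcal N(\boldsymbol 0,\boldsymbol\Sigma_{\boldsymbol v_a})$ depends only on $\boldsymbol u_a$. Fix $\boldsymbol u_a$, and let $\bar P$ be the average of $(P_a')^{\otimes n}$ over the decoys $(\boldsymbol u_b)_{b\ne a}$.

Under $P_a$, the decoy blocks are standard Gaussian and independent of coordinates $0$ and $a$. Expand $G$ in Hermite polynomials of the decoy coordinates, with coefficients that depend on coordinates $0$ and $a$. By the second property, the constant term vanishes. For two choices of decoys, the corresponding functions $G,G'$ therefore satisfy $|\langle G,G'\rangle|\le\|G\|^2\sum_{b\ne a}|\omega_b|$. By (7),
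$$1+\chi^2(\bar P\,\|\,P_a^{\otimes n})=\mathbb E(1+\langle G,G'\rangle)^n\le\prod_{b\ne a}\mathbb Ee^{n\|G\|^2|\omega_b|}\to1 .$$

**Step 3 (the adversary).** Consider an ideal experiment. Draw $a$ uniformly and draw $\boldsymbol U=(\boldsymbol u_1,\dots,\boldsymbol u_L)$. Then draw the pairs $(\boldsymbol x_i,\boldsymbol y_i)$ independently from a coupling of $P_a'$ and $Q'$ at distance at most $\rho$.

In the real experiment, draw $a$ and $\boldsymbol u_a$, put $\boldsymbol v_*=\boldsymbol v_a$, and draw $\boldsymbol X\sim P_a^{\otimes n}$. The adversary samples the decoys and $\boldsymbol Y$ from their ideal conditional law given $(a,\boldsymbol u_a,\boldsymbol X)$. Where this law is undefined, it sets $\boldsymbol Y=\boldsymbol X$. This adversary is admissible. By Step 2, the two experiments differ by $o(1)$ in total variation.

In the ideal experiment, $(\boldsymbol U,\boldsymbol Y)$ is independent of $a$. Say that a unit vector $\hat{\boldsymbol v}$ *succeeds for* $b$ if $\sin\angle(\hat{\boldsymbol v},\boldsymbol v_b)\le(1-\delta)\sin\theta$. Success for $b$ forces $|\langle\hat{\boldsymbol v},\boldsymbol u_b\rangle|\ge\delta\sin\theta$. It also forces $\sum_{b'}\langle\hat{\boldsymbol v},\boldsymbol u_{b'}\rangle^2\le\sin^2(2\theta)\le4\sin^2\theta$. Thus $\hat{\boldsymbol v}$ succeeds for at most $4/\delta^2$ indices.

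Any estimator therefore succeeds for the true index with probability at most $4/(L\delta^2)+o(1)$. Since $L$ is arbitrary and $\theta=(1-O(\delta))\theta_{\rm stat}$, the result follows after rescaling $\delta$. ∎

### B.3 Proof of Theorem 3

Draw $\boldsymbol u$ from the prior of Appendix B.2 with $L=1$. For a law $Q$ of $(y_0,y_1)\in\mathbb R^2$, let $Q_{\boldsymbol u}$ be the law on $\mathbb R^d$ with coordinates $(y_0,y_1)$ along $(\boldsymbol e_0,\boldsymbol u)$ and independent standard Gaussians elsewhere. Let $Q_0$ have the same marginal along $\boldsymbol e_0$, and be independent standard Gaussian on all of $\boldsymbol e_0^\perp$. Put $c_j^2=\mathbb E\big(\mathbb E[\mathrm{He}_j(y_1)\mid y_0]\big)^2/j!$.

**Lemma 2.** *Suppose that $dQ_{\boldsymbol u}/dQ_0\in L_2(Q_0)$ and that, for fixed $\kappa>0$ and a fixed integer $J$,*
$$c_j^2\le k^{j-\kappa}/n\quad(1\le j<J),\qquad\sum_{j\ge J}c_j^2\le k^{J-\kappa}/n. \tag{8}$$
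*Let the observations have a law within total variation $1/(4n)$ of $Q_{\boldsymbol u}$. Then, for some valid oracle, any SQ algorithm making at most $\exp(k^{\kappa/(3J)})$ queries has $|\langle\hat{\boldsymbol v},\boldsymbol u\rangle|\le k^{-1/2}$ with probability $1-o(1)$.*

**Proof.** Let $G_{\boldsymbol u}=dQ_{\boldsymbol u}/dQ_0-1$. Hermite expansion gives $\chi:=\langle G_{\boldsymbol u},G_{\boldsymbol u'}\rangle=\sum_{j\ge1}c_j^2\omega^j$, where $\omega=\langle\boldsymbol u,\boldsymbol u'\rangle$. Let $D$ be the largest even integer at most $k^{\kappa/(2J)}$. By (7) and (8),
$$n\|\chi\|_{L_D}\le k^{-\kappa}\sum_{j\le J}(CjD)^j=o(1).$$

For a query $\psi$, let $p_0=\mathbb E_{Q_0}\psi$ and $\Delta(\boldsymbol u)=\mathbb E_{Q_{\boldsymbol u}}\psi-p_0$. By Cauchy–Schwarz,
$$\mathbb E\Delta^D=\big\langle(\psi-p_0)^{\otimes D},\mathbb EG_{\boldsymbol u}^{\otimes D}\big\rangle\le\big(p_0(1-p_0)\|\chi\|_{L_D}\big)^{D/2}.$$
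So $|\Delta|\le\frac14\sqrt{p_0(1-p_0)/n}$ except with probability at most $e^{-D}$. In that case, the true mean $p$ satisfies $|p-p_0|\le\frac14\sqrt{p_0(1-p_0)/n}+\frac1{4n}$. Since $p_0(1-p_0)\le p(1-p)+|p-p_0|$, the number $p_0$ is then a valid answer.

Fix the algorithm's coins, and take a union bound over the queries it makes when every answer is $p_0$. With probability $1-o(1)$, all these answers are valid. The resulting output does not depend on $\boldsymbol u$, and the last inequality in (7) finishes the proof. ∎

The same estimate bounds the squared norm of the degree-$D$ likelihood ratio of $\mathbb E_{\boldsymbol u}Q_{\boldsymbol u}^{\otimes n}$ against $Q_0^{\otimes n}$ by $\sum_{t\le D}\binom nt\mathbb E\chi^t\le\exp(n\|\chi\|_{L_D})=1+o(1)$.

**Proof of part (i).** Take $\boldsymbol v_*=\boldsymbol u$. By regularity and (5), some reachable $\xi$ has a bounded density and matches $m_*-1$ Gaussian moments. The adversary replaces $\langle\boldsymbol x,\boldsymbol u\rangle$ by $\xi$.

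Let $Q$ be the product of a standard normal and the law of $\xi$ conditioned on $|\xi|\le C_0\sqrt{\log n}$. Since $|\xi|\le\sigma|Z|+\rho$, a large $C_0$ makes the discarded probability at most $n^{-4}$. By Cauchy–Schwarz, $c_j=O(n^{-2})$ for $j<m_*$. Also $c_j=O(1)$ for each fixed $j$, and $\sum_jc_j^2\le C/\phi_1(C_0\sqrt{\log n})=n^{O(1)}$. Hence (8) holds with $\kappa=\min\{1,m_*-\alpha\}/2$ and a large fixed $J$. Apply Lemma 2. ∎

**Proof of part (ii).** We may assume $\delta<1/4$. Set
$$\rho_1=(1-\delta)\rho,\qquad\rho_2=(1-2\delta)\rho,\qquad T=\sigma\sqrt{2(1+\delta)\log(n/k)},\qquad\theta=\frac{2\sigma}{\lambda}\sqrt{\frac{\rho_2}{T}} .$$
Then $(1-O(\delta))\theta_{\rm comp}\le\theta\le\theta_{\rm comp}$. Take $\boldsymbol v_*=\cos\theta\,\boldsymbol e_0+\sin\theta\,\boldsymbol u$, and give $\boldsymbol e_0$ to the algorithm.

The clean coordinates along $(\boldsymbol e_0,\boldsymbol u)$ satisfy $x_1\sim\mathcal N(0,\sigma_1^2)$ and $x_0=bx_1+\sigma_0Z$, where $Z$ is independent of $x_1$ and
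$$\sigma_1^2=1+\lambda\sin^2\theta,\qquad\sigma_0=\sigma/\sigma_1\ge1,\qquad b=\lambda\sin\theta\cos\theta/\sigma_1^2 .$$
Thus $b\to0$, $\sigma_1\to1$ and $b^2T/\sigma_0^2\to4\rho_2$.

**Step 1 (removing the regression).** Let $\beta(y)=\mathtt{clip}_{\rho_2}(y/2)$. The adversary replaces $x_0$ by the solution $y_0$ of
$$x_0=y_0+\mathtt{clip}_{\rho_1}\big(bx_1-\beta(y_0)\big).$$
The right side is increasing in $y_0$ with slope $1/2$ or $1$. So the solution is unique, and $|y_0-x_0|\le\rho_1$.

Put $t=y_0-\beta(y_0)$ and $s=\mathtt{soft}_{\rho_1}(bx_1-\beta(y_0))$, so that $\sigma_0Z=t-s$. We have $|t|\le|y_0|$ and $|s|\le b|x_1|$. The Jacobian $\partial x_0/\partial y_0$ equals $1-\beta'(y_0)$ where $s=0$, and $1$ elsewhere. Hence the conditional density $f(x\mid y_0)$ of $x_1$ is proportional to $\phi_{\sigma_1}(x)K(y_0,x)$, where
$$K=1\ \text{ for }|x|\le\delta\rho/b,\qquad 0\le K\le2e^{ts/\sigma_0^2}\ \text{ everywhere}. \tag{9}$$

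**Step 2 (nearly Gaussian conditionals).** We claim that $\phi_{\sigma_1}(x)K(y_0,x)\le Ce^{-cx^2}$ uniformly over $|y_0|\le T$. By symmetry, assume $y_0\ge0$, so that $0\le t\le T$.

If $s\le0$, then $K\le2$. If $y_0\le2\rho_2$, then $K\le2e^{\rho b|x|}$. In the remaining case, $\beta(y_0)=\rho_2$ and $s=b(x-w)$, where $w=(\rho_1+\rho_2)/b$. Since $x-w\le x^2/(4w)$,
$$\frac{ts}{\sigma_0^2}\le\frac{b^2T}{4\sigma_0^2(\rho_1+\rho_2)}\,x^2=\Big(\frac{\rho_2}{\rho_1+\rho_2}+o(1)\Big)x^2 .$$
The limiting coefficient is less than $1/2$, which proves the claim. This inequality is what fixes the constant in $\theta_{\rm comp}$.

Let $m=\lceil\alpha\rceil$. Since $\delta\rho/b\to\infty$, the claim and (9) show that the first $m$ moments of $f(\cdot\mid y_0)$ converge to those of $Z$. They also show that $f(\cdot\mid y_0)\to\phi_1$ uniformly on $[-1,1]$. Both convergences are uniform over $|y_0|\le T$.

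**Step 3 (exact moments).** For $|y_0|\le T$, add to $f(\cdot\mid y_0)$ on $[-1,1]$ the polynomial of degree at most $m$ that makes the moments of orders $0,\dots,m$ exactly Gaussian. The Gram matrix of the monomials on $[-1,1]$ is invertible, so this polynomial exists and is uniformly $o(1)$. The result $\tilde f(\cdot\mid y_0)$ is a probability density.

Both densities exceed $0.2$ on $[-1,1]$. Their distribution functions differ by $o(1)$ there and agree elsewhere. So the monotone coupling moves $x_1$ by $o(1)$, and the adversary uses it to produce $y_1$. For $|y_0|>T$, it sets $y_1=x_1$, so $\tilde f=f$. The total displacement is at most $\rho_1+o(1)\le\rho$. Let $Q$ be the law of $(y_0,y_1)$.

**Step 4 (checking (8)).** By (9), $f(x\mid y_0)\le4\phi_{\sigma_1}(x)e^{b|y_0||x|}$. Therefore
$$\int\frac{\tilde f(x\mid y_0)^2}{\phi_1(x)}\,dx\le Ce^{4b^2y_0^2}.$$
We have $|y_0|\le|x_0|+\rho$, where $x_0$ is Gaussian with variance at most $\sigma^2$, and $b\to0$. Bessel's inequality gives $\sum_jc_j^2=O(1)$. For $j\le m$, only $|y_0|>T$ contributes, so
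$$\sum_{j=1}^mc_j^2\le C\,\mathbb E\big[e^{4b^2y_0^2};|y_0|>T\big]\le e^{-(1-o(1))T^2/(2\sigma^2)}\le(k/n)^{1+\delta/2}.$$
Thus (8) holds with $J=m+1$ and $\kappa=\min\{1,(\alpha-1)\delta\}/2$. By Lemma 2, with probability $1-o(1)$,
$$\mathtt{err}(\hat{\boldsymbol v})\ge\sin\theta-|\langle\hat{\boldsymbol v},\boldsymbol u\rangle|\ge(1-o(1))\theta .$$
Rescaling $\delta$ completes the proof. ∎
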